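\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}\newcommand{\bc}{\mathbf c}
\newcommand{\bd}{\mathbf d}\newcommand{\be}{\mathbf e}\newcommand{\bg}{\mathbf g}
\newcommand{\bn}{\mathbf n}\newcommand{\bp}{\mathbf p}\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}\newcommand{\bw}{\mathbf w}\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}\newcommand{\bz}{\mathbf z}\newcommand{\bo}{\mathbf 0}
\newcommand{\cb}{\mathcal B}\newcommand{\cc}{\mathcal C}\newcommand{\cd}{\mathcal D}
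\newcommand{\ci}{\mathcal I}\newcommand{\cl}{\mathcal L}\newcommand{\cp}{\mathcal P}
\newcommand{\ct}{\mathcal T}\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator*{\argmin}{argmin}

\title{The least number of continuous branches of an exact multiplier for non-separable composite $\ell_0$-$\ell_2$ regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact multiplier methods for the non-separable composite $\ell_0$-$\ell_2$ model compute the multiplier from the current iterate by a formula. The known formula is linear when the transform $W$ has full row rank, but for general $W$ it jumps with the support of the iterate. We ask whether the jumps can be avoided and, if not, how many continuous formulas are needed. We prove that a continuous exact multiplier exists if and only if every minimal linearly dependent set of rows of $W$ has at most three elements. For a differentiable one the bound is two. For generic $W$ with $m$ rows and rank $r\ge2$, the least number of continuous formulas is $\lceil r/2\rceil$ if $m=r+1$ and $r-1$ for every $m\ge r+2$, whereas at least $\frac1r\binom{m}{r-1}$ differentiable formulas are needed. These optimal multipliers make the augmented Lagrangian an exact penalty function. For the gradient of an image with $N$ pixels the least number is $2^{\Theta(N)}$. The main tool is a sharp theorem on sparse recovery: if $s<r\le 2s\le m$, then all $s$-sparse vectors in $\R^m$ are recovered from $r$ generic measurements by a list of $2s+1-r$ Lipschitz decoders, and by no shorter list of continuous ones.
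\end{abstract}

\noindent{\bf Keywords.} Exact multipliers, augmented Lagrangian function, composite $\ell_0$-$\ell_2$ regularization, continuous selection, sparse recovery.

\medskip
\noindent{\bf AMS subject classifications.} 65K05, 90C26, 90C46, 05B35, 94A12.

\section{Introduction}\label{sec:1}
The unknown in an inverse problem is often sparse only after a linear transform. Piecewise linear trends have sparse second differences, and piecewise constant images have sparse gradients. A model that expresses this prior, together with a preference for smoothness, is
\begin{equation}\label{model}
\min_{\bu\in\R^n}\ \frac12\|A\bu-\bu_0\|^2+\lambda\|W\bu\|_0+\frac\beta2\|W\bu\|^2,
\end{equation}
where $\lambda,\beta>0$ and $W\in\R^{m\times n}$; see \cite{RX26} and the references there.

Most solvers introduce the variable $\by=W\bu$, and their theory is simplest when $W$ has full row rank. Li and Pong \cite{LP15} and Bo\c{t} and Nguyen \cite{BN20} analyzed the alternating direction method of multipliers for surjective transforms. Bian et al.\ \cite{BT26} obtained exact reformulations with the nonsmooth penalty $\|W\bu-\by\|$ under the same assumption. In nonlinear programming, nonsmooth penalties are exact under weak constraint qualifications \cite{GY17}. Differentiable exact penalties go back to Fletcher \cite{F70}, who inserted a least-squares estimate of the multiplier into the augmented Lagrangian. Their construction usually relies on linear independence or a similar nondegeneracy condition \cite{DG89,D17}.

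Ren and Xiao \cite{RX26} recently applied this kind of multiplier to \eqref{model}. Let $\bg$ be the negative gradient of the smooth part of the objective. For $W$ of full row rank they take
\begin{equation}\label{ls}
\bz=(W^\top)^\dagger\bg ,
\end{equation}
update $\by$ by hard thresholding, and prove linear convergence. For general $W$, formula \eqref{ls} need not give a KKT multiplier at a KKT point, so they use
\begin{equation}\label{lsc}
\bz_{\cc}=((W^\top)_{\cc})^\dagger\bg,\qquad \bz_{\ci}=\bo,\qquad \cc=\{i\mid y_i=0\},\quad \ci=\{i\mid y_i\neq0\}.
\end{equation}
This rule consists of up to $2^m$ linear formulas, and it jumps when the support of $\by$ changes. Because of the jumps, their second algorithm minimizes a discontinuous, non-separable function of $\by$, and its analysis assumes that the entries of $|W\bu^k|$ avoid a certain interval. However, multipliers are far from unique when the rows of $W$ are dependent, and \eqref{lsc} is only one way to choose them. Could a better choice be continuous? If not, how many continuous formulas are needed? To our knowledge these questions have not been considered.

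In this paper we answer the first question for every $W$, and the second for generic $W$ and for the usual difference operators. A \emph{circuit} is a minimal linearly dependent set of rows.
\begin{itemize}
\item A continuous exact multiplier exists if and only if every circuit has at most three elements. A least weighted $\ell_1$-norm multiplier is then exact (Theorem \ref{thm:cont}). A differentiable one exists if and only if every circuit has at most two elements, and \eqref{ls} is then exact (Theorem \ref{thm:diff}).
\item For generic $W$ of rank $r\geq2$, the least number of continuous formulas is $\lceil r/2\rceil$ if $m=r+1$, and $r-1$ if $m\ge r+2$. At least $\frac1r\binom m{r-1}$ differentiable formulas are needed (Theorem \ref{thm:generic}).
\item The periodic difference matrix of order $m$ needs exactly $\lfloor m/2\rfloor$ continuous formulas. The two-dimensional gradient needs exponentially many, so that for this operator \eqref{lsc} is optimal up to the constant in the exponent (Section \ref{sec:4}).
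\end{itemize}
The multipliers that we construct turn the augmented Lagrangian into an exact penalty function, with a threshold independent of $\bu_0$ and $\lambda$ (Theorem \ref{thm:penalty}). In contrast, if $W$ has a circuit with four or more elements, then every continuous formula loses the global minimizer of some instance, for all penalty parameters (Theorems \ref{thm:fail} and \ref{thm:cont}).

The hardest step is the upper bound for generic $W$, which we derive from a result on sparse recovery. It is well known that $2s$ generic measurements determine every $s$-sparse vector \cite{DE03}, and that $s+1$ determine almost every one; see \cite{AB18,WV12}, the latter of which also studies Lipschitz decoders. Abo Khamis et al.\ \cite{AG14} bounded the number of sparse solutions beyond the uniqueness threshold, without any requirement of continuity. Such a count does not suffice here, because solutions appear, merge and exchange places as the measurements vary. Theorem \ref{thm:decode} shows that each measurement below $2s$ costs exactly one more continuous decoder.

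Our notation is as follows. We write $[m]=\{1,\dots,m\}$ and $t_+=\max\{t,0\}$, and $\|\cdot\|$ is the Euclidean or spectral norm. For an index set $\cc$, $B_\cc$ is the corresponding column submatrix of $B$ and $\bz_\cc$ is the corresponding subvector of $\bz$. The pseudoinverse of $B$ is $B^\dagger$. The rows of $W$ are $\bw_1^\top,\dots,\bw_m^\top$, and we assume that they are nonzero, since zero rows do not affect \eqref{model}. The span of $\{\bw_i\mid i\in\cc\}$ is $V_\cc$, and $P$ is the orthogonal projector onto $V=V_{[m]}$. ``Almost every'' refers to Lebesgue measure. We use freely that a Lipschitz map on a subset of a Euclidean space extends to a Lipschitz map on the whole space \cite{M34}.

Section \ref{sec:2} defines exact multiplier rules and relates them to exact penalization. Section \ref{sec:3} contains the classification and the count for generic matrices. Section \ref{sec:4} treats specific transforms, and Section \ref{sec:5} concludes.

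\section{Exact multiplier rules}\label{sec:2}
In this section we make the two questions precise and explain what they mean for the augmented Lagrangian. Put
\[
F(\bu)=\frac12\|A\bu-\bu_0\|^2+\frac\beta2\|W\bu\|^2,\qquad \bg(\bu)=-\nabla F(\bu),
\]
and write \eqref{model} as
\begin{equation}\label{split}
\min_{\bu,\by}\ F(\bu)+\lambda\|\by\|_0\qquad\mbox{s.t.}\quad \by=W\bu .
\end{equation}
For $\cc\subset[m]$ and $\bg\in\R^n$ let
\[
M_\cc(\bg)=\{\bz\in\R^m\mid W^\top\bz=\bg,\ \supp(\bz)\subset\cc\}.
\]
If $(\bu,\by)$ is feasible and $\cc$ is the zero set of $\by$, then $M_\cc(\bg(\bu))$ is its set of KKT multipliers. Thus $(\bu,\by)$ is a KKT point exactly when $\bg(\bu)\in V_\cc$, that is, when $\bu$ minimizes $F$ on $V_\cc^\perp$. These points are the local minimizers of \eqref{split}, because a small move out of $V_\cc^\perp$ increases the $\ell_0$ term by at least $\lambda$.

A set $\cc$ is a \emph{flat} if $\bw_i\notin V_\cc$ for all $i\notin\cc$. The zero set of $W\bu$ is always a flat. Every flat arises in this way, since $V_\cc^\perp$ is not a finite union of proper subspaces.

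\subsection{Rules and their branches}
\begin{definition}\label{def:rule}
A \emph{multiplier rule} is a map $Z:\R^n\times\R^m\times\R^n\to\R^m$. It is \emph{exact} if $Z(\bu,W\bu,\bg)\in M_\cc(\bg)$ whenever $\cc$ is the zero set of $W\bu$ and $\bg\in V_\cc$. Maps $Z_1,\dots,Z_K$ on the same domain are \emph{branches} of $Z$ if at every argument $Z$ agrees with one of them. We denote by $\kappa_0(W)$ the least number of continuous branches of an exact rule, and by $\kappa_1(W)$ the least number of differentiable branches.
\end{definition}

The multiplier at $(\bu,\by)$ is $Z(\bu,\by,\bg(\bu))$, so an exact rule returns a KKT multiplier at every KKT point of every instance. A rule may depend on $W,\lambda,\beta$, and may select its branch, in any way. For fixed invertible $A$, the pair $(\bu,\bg(\bu))$ determines $\bu_0$, so every formula in the iterate and the data is a rule. By \eqref{lsc},
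\[
1\le\kappa_0(W)\le\kappa_1(W)\le2^m .
\]

We first remove the dependence on $\bu$ and $\by$. Call a family of maps $\zeta_1,\dots,\zeta_K:\R^n\to\R^m$ \emph{complete} if for every flat $\cc$ and every $\bg\in V_\cc$ some $\zeta_k(\bg)$ belongs to $M_\cc(\bg)$. Call it \emph{normalized} if $W^\top\zeta_k(\bg)=P\bg$ for all $k$ and $\bg$. The replacement
\begin{equation}\label{normalize}
\zeta_k(\bg)\ \longrightarrow\ \zeta_k(\bg)+(W^\top)^\dagger\big(\bg-W^\top\zeta_k(\bg)\big)
\end{equation}
normalizes a family. It changes no value that solves $W^\top\bz=\bg$, and it preserves continuity, Lipschitz continuity and linearity. A normalized complete family gives the exact rule
\begin{equation}\label{select}
Z(\bu,\by,\bg)=\zeta_k(\bg),\qquad k=\mbox{the first index minimizing }\|(\zeta_k(\bg))_{\supp(\by)}\| .
\end{equation}

\begin{lemma}\label{lem:reduce}
{\rm(i)} $\kappa_0(W)$ is the least size of a complete family of continuous maps. In particular, if for some $\bg$ and some flats $\cc_1,\dots,\cc_j$ the sets $M_{\cc_i}(\bg)$ are nonempty and pairwise disjoint, then $\kappa_0(W)\ge j$.

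{\rm(ii)} $\kappa_1(W)$ is the least size of a complete family of linear maps. For every flat $\cc$, such a family has a member $R$ with $R\bg\in M_\cc(\bg)$ for all $\bg\in V_\cc$.
\end{lemma}
\begin{proof}
By \eqref{normalize} and \eqref{select}, a complete family gives an exact rule with as many branches. Conversely, let $Z_1,\dots,Z_K$ be continuous branches of an exact rule, and put $\zeta_k(\bg)=Z_k(\bo,\bo,\bg)$. Take a flat $\cc$, a vector $\bg\in V_\cc$, and $\bd$ such that $W\bd$ has zero set $\cc$. For each $t>0$ some $Z_k(t\bd,tW\bd,\bg)$ lies in the closed set $M_\cc(\bg)$. One index $k$ occurs along a sequence $t\downarrow0$, and hence $\zeta_k(\bg)\in M_\cc(\bg)$. This proves (i).

Suppose that the branches are differentiable, and let $R_k$ be the derivative of $\zeta_k$ at $\bo$. For $\bg\in V_\cc$ there is $k$ with $\zeta_k(t\bg)\in M_\cc(t\bg)$ along a sequence $t\downarrow0$. Then $\zeta_k(\bo)\in M_\cc(\bo)$ and $(\zeta_k(t\bg)-\zeta_k(\bo))/t\in M_\cc(\bg)$, so $R_k\bg\in M_\cc(\bg)$. Thus $R_1,\dots,R_K$ is complete. For any complete linear family, $V_\cc$ is the union of the subspaces $\{\bg\in V_\cc\mid R_k\bg\in M_\cc(\bg)\}$, and so equals one of them.
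\end{proof}

\subsection{Exact rules and exact penalization}
As in \cite{F70,RX26}, a rule $Z$ and a parameter $\rho>0$ define the function
\begin{equation}\label{h}
h(\bu,\by)=F(\bu)+\big\langle W\bu-\by,\,Z(\bu,\by,\bg(\bu))\big\rangle+\lambda\|\by\|_0+\frac\rho2\|W\bu-\by\|^2 .
\end{equation}
The next theorem shows that every complete family of Lipschitz maps makes $h$ an exact penalty function.

\begin{theorem}\label{thm:penalty}
Let $Z$ be given by \eqref{select} for a normalized complete family of $L$-Lipschitz maps. Put $Q=A^\top A+\beta W^\top W$, $q=\|Q\|$, $\sigma=\max_{\cc\neq\varnothing}\|((W^\top)_\cc)^\dagger\|$, $b=L(1+\sigma\|W\|)$ and
\[
\bar\rho=q\big((m+1)b^2+2b\sigma+\sigma^2\big).
\]
If $\rho>\bar\rho$, then for all $\bu_0$ and $\lambda>0$ the function $h$ and problem \eqref{split} have the same global minimizers, and every local minimizer of \eqref{split} is a local minimizer of $h$.
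\end{theorem}
\begin{proof}
Let $\varphi^*$ be the optimal value of \eqref{split}, and let $F_\cd$ denote the minimum of $F$ on $V_\cd^\perp$. Fix $(\bu,\by)$, let $\cc$ and $\ci$ be the zero set and the support of $\by$, and write $\bc=W\bu-\by$, $\bg=\bg(\bu)$, $\bz=Z(\bu,\by,\bg)$. Decompose $\bu=\bv+\bp$ with $\bv\in V_\cc^\perp$ and $\bp\in V_\cc$. Since $(W\bp)_\cc=\bc_\cc$ and $W^\top\bz=P\bg$, we have $\|\bp\|\le\sigma\|\bc\|$ and
\[
\langle\bz,\bc\rangle=\langle\bg,\bp\rangle+\langle\bz_\ci,(\bc-W\bp)_\ci\rangle .
\]
Also $F(\bv)=F(\bu)+\langle\bg,\bp\rangle+\frac12\bp^\top Q\bp$. Therefore
\begin{equation}\label{hid}
h(\bu,\by)=F(\bv)+\lambda|\ci|+\langle\bz_\ci,(\bc-W\bp)_\ci\rangle-\frac12\bp^\top Q\bp+\frac\rho2\|\bc\|^2 .
\end{equation}

Let $\cd=\cc$ if $\cc$ is a flat, and $\cd=\varnothing$ otherwise. In both cases $\cd$ is a flat contained in $\cc$. At the projection of $\bg$ onto $V_\cd$, some branch vanishes on $\ci$. Hence \eqref{select} gives $\|\bz_\ci\|\le L\dist(\bg,V_\cd)$. Put $\delta=F(\bv)-F_\cd\ge0$. A gradient step of size $1/q$ inside $V_\cd^\perp$ shows that $\dist(\bg(\bv),V_\cd)^2\le2q\delta$. Thus
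\[
|\langle\bz_\ci,(\bc-W\bp)_\ci\rangle|\le b\|\bc\|\big(\sqrt{2q\delta}+q\sigma\|\bc\|\big)
\le\frac{\delta}{m+1}+\frac q2\big((m+1)b^2+2b\sigma\big)\|\bc\|^2 ,
\]
and \eqref{hid} yields
\begin{equation}\label{hlow}
h(\bu,\by)\ge\frac{mF(\bv)+F_\cd}{m+1}+\lambda|\ci|+\frac{\rho-\bar\rho}2\|\bc\|^2 .
\end{equation}
If $\cc$ is a flat, the first two terms sum to at least $F_\cc+\lambda|\ci|\ge\varphi^*$. If it is not, then $\|W\bv\|_0\le|\ci|-1$, so $F(\bv)\ge\varphi^*-\lambda(|\ci|-1)$. Together with $F_\varnothing\ge\varphi^*-m\lambda$, this again shows that the sum is at least $\varphi^*$. Hence $h\ge\varphi^*+\frac{\rho-\bar\rho}2\|W\bu-\by\|^2$ everywhere. Since $h$ equals the objective on the feasible set, the global minimizers coincide.

At a local minimizer of \eqref{split} with zero set $\cc$ and support $\ci$, the value of $h$ is $F_\cc+\lambda|\ci|$. By \eqref{hlow}, no point with the same zero set has a smaller value. At all other nearby points the $\ell_0$ term is larger by at least $\lambda$, while the other terms change by $o(1)$ because $Z$ is locally bounded.
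\end{proof}

For continuous rules there is a converse, even if only global minimizers are to be preserved.

\begin{theorem}\label{thm:fail}
Let $\lambda,\beta>0$, and let $Z$ be a continuous rule that is not exact. There are $a>0$ and $\bu_0$ such that \eqref{split} with $A=aI$ has a unique global minimizer, and this point is not a local minimizer of $h$ for any $\rho$.
\end{theorem}
\begin{proof}
There are $\bu^*$, $\by^*=W\bu^*$ with zero set $\cc$, and $\bg^*\in V_\cc$ such that $\bz^*=Z(\bu^*,\by^*,\bg^*)\notin M_\cc(\bg^*)$. Take $\bu_0=a\bu^*+(\bg^*+\beta W^\top W\bu^*)/a$. Then $\bg(\bu^*)=\bg^*$ and
\[
F(\bu^*+\bd)-F(\bu^*)\ge-\langle\bg^*,\bd\rangle+\frac{a^2}2\|\bd\|^2 .
\]
Choose $\delta>0$ such that $\supp(W(\bu^*+\bd))\supset\supp(\by^*)$ for $\|\bd\|<\delta$, and consider the change of the objective of \eqref{model} from $\bu^*$ to $\bu^*+\bd$, where $\bd\ne\bo$. If $\|\bd\|<\delta$ and $\bd\in V_\cc^\perp$, it is at least $a^2\|\bd\|^2/2$. If $\|\bd\|<\delta$ and $\bd\notin V_\cc^\perp$, it is at least $\lambda-\|\bg^*\|^2/(2a^2)$. If $\|\bd\|\ge\delta$ and $a^2\delta\ge2\|\bg^*\|$, it is at least $\delta(a^2\delta/2-\|\bg^*\|)-m\lambda$. For large $a$ all three bounds are positive, so $(\bu^*,\by^*)$ is the unique global minimizer.

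On the subspace $\{\by_\cc=\bo\}$, continuity of $Z$ gives
\[
h(\bu,\by)=F(\bu)+\langle W\bu-\by,\bz^*\rangle+\lambda\|\by^*\|_0+o\big(\|(\bu,\by)-(\bu^*,\by^*)\|\big).
\]
A local minimum of $h$ at $(\bu^*,\by^*)$ would therefore force $W^\top\bz^*=\bg^*$ and $z_i^*=0$ for $i\notin\cc$, contrary to the choice of $\bz^*$.
\end{proof}

\begin{remark}
Suppose that such a rule replaces \eqref{ls} in \cite[Algorithm 2.1]{RX26}, with any fixed $\rho$ and bounded proximal parameters. No run can converge to the global minimizer above. Otherwise the multipliers would converge to $\bz^*$, and the first-order conditions of the two subproblems would give $\bz^*\in M_\cc(\bg^*)$ in the limit.
\end{remark}

\section{Analysis of the number of branches}\label{sec:3}
In this section we first find all matrices for which one branch suffices. We then prove the theorem on sparse recovery and use it to compute $\kappa_0(W)$ for generic $W$.

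\subsection{Rules with one branch}
We use the Sylvester--Gallai theorem \cite{AZ18}: if a finite set in the real projective plane is not collinear, then some line contains exactly two of its points. Dually, if finitely many lines are not concurrent, then some point lies on exactly two of them. Define
\begin{equation}\label{l1}
\zeta_*(\bg)=\mbox{the element of least norm in }\ \argmin_{\bz}\Big\{\sum_{i=1}^m\|\bw_i\|\,|z_i|\ \Big|\ W^\top\bz=P\bg\Big\}.
\end{equation}

\begin{theorem}\label{thm:cont}
The following statements are equivalent.
\begin{itemize}
\item[\rm(i)] A continuous exact rule exists, that is, $\kappa_0(W)=1$.
\item[\rm(ii)] $V_\cc\cap V_\cd=V_{\cc\cap\cd}$ for all flats $\cc,\cd$.
\item[\rm(iii)] Every circuit of $W$ has at most three elements.
\item[\rm(iv)] There is a partition of $[m]$ into blocks $\cb_j$ with $V=\bigoplus_jV_{\cb_j}$ and $\dim V_{\cb_j}\le2$.
\item[\rm(v)] The map $\zeta_*$ is Lipschitz, and the rule $Z(\bu,\by,\bg)=\zeta_*(\bg)$ is exact.
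\end{itemize}
\end{theorem}

Condition (ii) says that the matroid of the rows is modular. The structure of modular matroids is classical \cite[Section 6.9]{O11}, and the passage from (ii) to (iv) is its real case. We include a direct argument.

\begin{proof}
(i)$\Rightarrow$(ii). By Lemma \ref{lem:reduce} there is a complete family with one member $\zeta$. If $\bg\in V_\cc\cap V_\cd$, then $\zeta(\bg)\in M_\cc(\bg)\cap M_\cd(\bg)=M_{\cc\cap\cd}(\bg)$, so $\bg\in V_{\cc\cap\cd}$. The reverse inclusion is trivial.

(ii)$\Rightarrow$(iii). Let $\cp$ be the set of points defined by the rows in the projective space of $V$, and call a projective line \emph{long} if it contains at least three points of $\cp$. Every span of rows is the span of a flat. So by (ii), if two such spans meet in a single projective point, that point belongs to $\cp$.

Suppose that $\bw_1,\dots,\bw_j$ is a circuit with $j\ge4$ and relation $\sum\alpha_i\bw_i=\bo$, where all $\alpha_i\ne0$. The spans of $\{\bw_1,\bw_2\}$ and $\{\bw_3,\dots,\bw_j\}$ meet in the single point defined by $\alpha_1\bw_1+\alpha_2\bw_2$. Hence the line $\ell_1$ through $\bw_1,\bw_2$ is long. Likewise the line $\ell_2\neq\ell_1$ through $\bw_1,\bw_3$ is long. By the Sylvester--Gallai theorem, the plane of $\ell_1$ and $\ell_2$ contains a line $\ell$ with exactly two points of $\cp$. Choose a point of $\cp\cap\ell_2$ outside $\ell_1\cup\ell$, and join it to three points of $\cp\cap\ell_1$. The three joining lines meet $\ell$ in three distinct points, all of which belong to $\cp$. This is a contradiction.

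(iii)$\Rightarrow$(iv). Two distinct long lines cannot share a point of $\cp$, since two further points on each would form a circuit with four elements. So the long lines, together with the points on no long line, partition $\cp$. Let $\cb_j$ be the corresponding sets of row indices, and choose a basis of each $V_{\cb_j}$ among its rows. If the union of these bases were dependent, by (iii) it would contain three distinct collinear points. They would lie in one block, from which at most two rows were chosen. Hence the sum is direct.

(iv)$\Rightarrow$(v). Write $P\bg=\sum_j\bg_j$ with $\bg_j\in V_{\cb_j}$. Problem \eqref{l1} separates into one problem for each block. If the unit vector $\ba$ is parallel to a row, let $\theta(\ba)$ be the least-norm representation of $\ba$ by the rows parallel to $\ba$. Each nonzero term $\theta_i(\ba)\bw_i$ is a positive multiple of $\ba$. On a block of rank one, the solution for $\bg_j=\alpha\ba$ is $\alpha\theta(\ba)$.

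On a block of rank two, the vectors $\pm\bw_i/\|\bw_i\|$, $i\in\cb_j$, lie on a circle. Write $\bg_j=\alpha\ba+\alpha'\ba'$, where $\ba,\ba'$ are consecutive among these vectors and $\alpha,\alpha'\ge0$. The linear form equal to $1$ at $\ba$ and $\ba'$ is smaller than $1$ at all the other vectors. Applying it to the constraint gives $\alpha+\alpha'\le\sum_{i\in\cb_j}\|\bw_i\||z_i|$, with equality exactly when every nonzero $z_i\bw_i$ is a positive multiple of $\ba$ or $\ba'$. The solution is therefore $\alpha\theta(\ba)+\alpha'\theta(\ba')$.

It follows that $\zeta_*$ is continuous and piecewise linear, hence Lipschitz. Let $\cc$ be a flat and $\bg\in V_\cc$. Then $\bg_j\in V_{\cc\cap\cb_j}$ for all $j$. If this space is zero, the solution on $\cb_j$ vanishes. If it is one-dimensional, the solution uses only rows lying in it, and their indices belong to $\cc$. If it is two-dimensional, then $\cb_j\subset\cc$. Thus $\zeta_*(\bg)\in M_\cc(\bg)$.

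Finally, (v)$\Rightarrow$(i) is immediate.
\end{proof}

\begin{theorem}\label{thm:diff}
The following statements are equivalent: {\rm(i)} $\kappa_1(W)=1$; {\rm(ii)} every circuit of $W$ has at most two elements; {\rm(iii)} the rule \eqref{ls} is exact.
\end{theorem}
\begin{proof}
Let $\cb_j$ be the classes of mutually parallel rows. They are disjoint flats, and (ii) means that the sum of the spaces $V_{\cb_j}$ is direct. Under (i), Lemma \ref{lem:reduce} gives a linear map that sends nonzero vectors of the different spaces $V_{\cb_j}$ to nonzero vectors with disjoint supports. This implies (ii). Under (ii), the least-norm solution of $W^\top\bz=\bg$ separates over the classes. If $\cc$ is a flat and $\bg\in V_\cc$, it vanishes on every class not contained in $\cc$. This gives (iii), which implies (i).
\end{proof}

The obstruction is not tied to the form \eqref{h}. It applies to any continuously differentiable penalty, already for denoising.

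\begin{corollary}\label{cor:any}
Let $A=I$. Suppose that $\Phi(\bu,\by;\bu_0)$ is differentiable in $(\bu,\by)$, that $\nabla_\by\Phi$ is continuous in $(\bu,\by,\bu_0)$, and that $\Phi(\bu,W\bu;\bu_0)=F(\bu)$ for all $\bu,\bu_0$. If for all $\bu_0$ every local minimizer of \eqref{split} is a local minimizer of $\Phi+\lambda\|\by\|_0$, then every circuit of $W$ has at most three elements.
\end{corollary}
\begin{proof}
Put $Z(\bu,\by,\bg)=-\nabla_\by\Phi(\bu,\by;\bu_0)$ with $\bu_0=\bg+\bu+\beta W^\top W\bu$, so that $\bg(\bu)=\bg$. This rule is continuous. If $\by=W\bu$ has zero set $\cc$ and $\bg\in V_\cc$, then $(\bu,\by)$ is a local minimizer of \eqref{split}. Hence $\nabla_\bu\Phi=\bo$ there, and $\nabla_\by\Phi$ is supported in $\cc$. The chain rule gives $\nabla_\bu\Phi+W^\top\nabla_\by\Phi=-\bg$. Thus $Z$ is exact, and Theorem \ref{thm:cont} applies.
\end{proof}

\begin{remark}
The rule $\zeta_*$ does not depend on $\by$. Under the conditions of Theorem \ref{thm:cont}, the function $h$ is therefore an exact penalty for $\rho>\bar\rho$, and it is minimized over $\by$ by hard thresholding $W\bu+\zeta_*(\bg(\bu))/\rho$ at level $\sqrt{2\lambda/\rho}$. No assumption on the entries of $W\bu$ is needed.
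\end{remark}

\subsection{Lipschitz decoders for sparse vectors}
Throughout this subsection, $0\le s<r\le m$ and
\[
X=\{\bz\in\R^m\mid\|\bz\|_0\le s\},\qquad K=\max\{1,\,2s+1-r\}.
\]
We consider matrices $G\in\R^{r\times m}$ in which any $r$ columns are independent, which excludes only a null set. Then $\|\bz\|\le\omega\|G\bz\|$ on $X$ for some constant $\omega$. Each \emph{fiber} $\{\bz\in X\mid G\bz=\bv\}$ is finite, and its points have distinct supports.

Our aim is to cover $X$ by $K$ sets on each of which $G$ has a Lipschitz inverse. We call the elements of $[K]$ \emph{colors}, and take an auxiliary matrix $B\in\R^{K\times m}$ with rows $\bb_k^\top$. We shall find a function $\pi$ such that every $\bz\in X$, for some color $k$, has a strictly larger score $\langle\bb_k,\bz\rangle+\pi(\bz)$ than the other points of its fiber. The points that win color $k$ will form the $k$th set.

The first lemma is essentially known. It is a dual form of the description of generic discriminantal arrangements conjectured by Bayer and Brandt \cite{BB97} and proved by Athanasiadis \cite{A99}; see also Whiteley \cite{W89}. We give a short proof in the style of rigidity theory.

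\begin{lemma}\label{lem:trans}
For almost every $G$ the following holds. If $\bz^1,\dots,\bz^j$ are distinct points of one fiber, with supports $\cd_1,\dots,\cd_j$, then
\[
\cl=\{(\bx^1,\dots,\bx^j,\bv)\mid\supp(\bx^i)\subset\cd_i,\ G\bx^i=\bv\mbox{ for all }i\}
\]
has dimension $r-\sum_i(r-|\cd_i|)$.
\end{lemma}
\begin{proof}
The space $\cl$ is the kernel of $T_G(\bx^1,\dots,\bx^j,\bv)=(G\bx^i-\bv)_{i\le j}$, a map from a space of dimension $r+\sum_i|\cd_i|$ to $\R^{jr}$. It suffices to show that $T_G$ is onto. There are finitely many lists of distinct supports. So for $G$ outside a proper algebraic set, each of the maps $T_G$ has the largest rank that it attains as $G$ varies, and this rank is locally constant. The orthogonal complement of the range is
\[
\mathcal N=\Big\{(\bn^1,\dots,\bn^j)\ \Big|\ \sum_i\bn^i=\bo,\ (G^\top\bn^i)_{\cd_i}=\bo\mbox{ for all }i\Big\}.
\]
Let $H\in\R^{r\times m}$ and $(\bn^i)\in\mathcal N$. Since the rank is locally constant, there are vectors $(\bx^1(t),\dots,\bx^j(t),\bv(t))\in\ker T_{G+tH}$ with $\bx^i(t)\to\bz^i$ as $t\to0$. Pairing the kernel equation with $(\bn^i)$ gives $t\sum_i\langle\bn^i,H\bx^i(t)\rangle=0$. Hence $\sum_i\langle\bn^i,H\bz^i\rangle=0$. As $H$ is arbitrary, $\sum_iz^i_l\,\bn^i=\bo$ for every coordinate $l$, which means that $(z^i_l\,\bn^i)_i\in\mathcal N$.

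By iteration, $(\phi(\bz^i)\bn^i)_i\in\mathcal N$ for every polynomial $\phi$. Choose $\phi$ equal to $1$ at $\bz^i$ and to $0$ at the other points. The first condition defining $\mathcal N$ then gives $\bn^i=\bo$. Thus $\mathcal N=\{\bo\}$.
\end{proof}

Next we treat a single fiber. A point with small support must win several colors, because it can split into several points in nearby fibers. The numbers $p_i$ below are dual variables of an assignment problem, as in \cite{SS71}.

\begin{lemma}\label{lem:fiber}
For almost every $(G,B)$ the following holds. If $\{\bz^1,\dots,\bz^j\}$ is a nonempty fiber over a nonzero vector, with supports $\cd_i$, then there are numbers $p_i$ and sets $\ct_i\subset[K]$ with $|\ct_i|=\max\{1,K-|\cd_i|\}$ such that
\begin{equation}\label{win}
\langle\bb_k,\bz^i-\bz^l\rangle+p_i-p_l>0\qquad\mbox{for all }k\in\ct_i\mbox{ and }l\ne i .
\end{equation}
\end{lemma}
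\begin{proof}
The exceptional set is semialgebraic, hence measurable. By Fubini's theorem we may fix $G$ as in Lemma \ref{lem:trans} and prove the claim for almost every $B$. The case $j=1$ is trivial, so let $j\ge2$. Put $a_i=\max\{1,K-|\cd_i|\}$, $a=\sum_ia_i$ and $d=\dim\cl\ge1$. Since $|\cd_i|\le s$ and $K\le s+1$, we have $a_i\le s+1-|\cd_i|$. Lemma \ref{lem:trans} gives
\begin{equation}\label{count}
a+d-1\le r-1-j(r-s-1)\le2s+1-r\le K .
\end{equation}

A \emph{cycle} consists of distinct indices $i_1,\dots,i_\nu\in[j]$, $\nu\ge2$, and distinct colors $k_1,\dots,k_\nu$. Its \emph{value} is
\[
\sum_{t=1}^\nu\langle\bb_{k_t},\bz^{i_t}-\bz^{i_{t+1}}\rangle,\qquad i_{\nu+1}=i_1 .
\]
We claim that for almost every $B$, every such fiber admits a set $\ct$ of $a$ colors for which no cycle with colors in $\ct$ has value zero.

Suppose that this fails for some fiber. Choose a cycle of value zero, discard one of its colors, and repeat with the remaining colors. By \eqref{count} at least $a$ colors remain after $d-1$ discards, so we obtain $d$ cycles of value zero. Each contains a color that occurs in no later one.

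Now fix the supports and the indices and colors of these $d$ cycles; there are finitely many choices. Let $\xi=(\bx^1,\dots,\bx^j,\bv)$ range over the unit vectors of $\cl$ with distinct $\bx^i$. These form a manifold of dimension $d-1$. For each $\xi$, the vanishing of the $d$ values, computed with $\bx^i$ in place of $\bz^i$, is a system of $d$ linear equations in $B$. The equations are independent, since each has a nonzero coefficient on a row $\bb_k$ absent from the later ones. The solutions $(\xi,B)$ therefore form a smooth manifold of dimension $(d-1)+(Km-d)=Km-1$, whose projection to $\R^{K\times m}$ is a null set. After scaling the fiber, every $B$ for which the claim fails lies in one of these projections. The claim follows.

Take such a set $\ct$. Among its partitions into sets $\ct_i$ of sizes $a_i$, choose one maximizing $\sum_i\sum_{k\in\ct_i}\langle\bb_k,\bz^i\rangle$. Give the arc $(i,l)$ of the complete directed graph on $[j]$ the weight
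\[
c_{il}=\min_{k\in\ct_i}\langle\bb_k,\bz^i-\bz^l\rangle .
\]
The weight of a simple directed cycle is the value of the cycle formed with the minimizing colors, so it is nonzero. It is also nonnegative, because passing each of these colors to the next index gives another admissible partition and lowers the sum by this weight. Hence, for small $\varepsilon>0$, the weights $c_{il}-\varepsilon$ have no negative cycle. With these weights, let $p_l$ be the least weight of a path ending at $l$, the empty path included. Then $p_l\le p_i+c_{il}-\varepsilon$, which implies \eqref{win}.
\end{proof}

To pass from one fiber to all of $X$, we need a form of \eqref{win} that also compares different fibers. Let $Y,Y'\subset X$. A Lipschitz function $\pi:\R^m\to\R$ is an \emph{offset for $(Y,Y')$} if there are $\gamma>0$ and $L\ge0$ such that every $\bz\in Y$ has a color $k$ with
\begin{equation}\label{offset}
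\langle\bb_k,\bz-\bz'\rangle+\pi(\bz)-\pi(\bz')\ge\gamma\|\bz-\bz'\|-L\|G(\bz-\bz')\|\qquad\mbox{for all }\bz'\in Y'.
\end{equation}
The inequality persists when $\gamma$ is decreased or $L$ is increased.

\begin{lemma}\label{lem:offset}
For almost every $(G,B)$ there is an offset for $(X,X)$.
\end{lemma}
\begin{proof}
We use induction on $s$, for all $r$ and $m$ at once. If $s=0$, then $X=\{\bo\}$ and there is nothing to prove. Let $s\ge1$, and let $S$ be the compact set $\{\bz\in X\mid\|G\bz\|=1\}$.

\emph{Step 1: points whose support contains a given set.} Let $1\le|\cd|\le s$ and $X_\cd=\{\bz\in X\mid\supp(\bz)\supset\cd\}$, and let $\ct$ be a set of $\max\{1,K-|\cd|\}$ colors. We show that for almost every $(G,B)$ there is an offset $\pi_{\cd,\ct}$ for $(X_\cd,X_\cd)$ that uses only colors in $\ct$.

Let $\cd'=[m]\setminus\cd$. Let $G'$ consist of the first $|\cd|$ rows of $G$, and $G''$ of the others. We may assume that $G'_\cd$ is invertible. Define $J:\R^{\cd'}\to\R^m$ by
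\[
(J\bx)_{\cd'}=\bx,\qquad(J\bx)_\cd=-(G'_\cd)^{-1}G'_{\cd'}\bx .
\]
Then $G'J=0$. For $\bd\in\R^m$, the vector $\bd-J\bd_{\cd'}$ is supported in $\cd$ and has the same image under $G'$ as $\bd$. Thus
\begin{equation}\label{lift}
\|\bd-J\bd_{\cd'}\|\le\|(G'_\cd)^{-1}\|\,\|G\bd\| .
\end{equation}
Let $\widehat G=G''J$, and let $\widehat B$ have the rows $\bb_k^\top J$, $k\in\ct$. These matrices have the sizes required by the lemma for the parameters $(s-|\cd|,r-|\cd|,m-|\cd|)$, since $\max\{1,2s+1-r-|\cd|\}=|\ct|$. When the other entries of $G$ and $B$ are fixed, $(\widehat G,\widehat B)$ is a translate of the pair formed by $G''_{\cd'}$ and the rows $(\bb_k)_{\cd'}^\top$, $k\in\ct$. By Fubini's theorem, the induction hypothesis applies to $(\widehat G,\widehat B)$ for almost every $(G,B)$. Let $\widehat\pi,\widehat\gamma,\widehat L$ be the resulting offset and constants, and put $\pi_{\cd,\ct}(\bz)=\widehat\pi(\bz_{\cd'})$.

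Every $\bz\in X_\cd$ satisfies $\|\bz_{\cd'}\|_0\le s-|\cd|$. So it has a color $k\in\ct$ such that, for all $\bz'\in X_\cd$ and $\bd=\bz-\bz'$,
\[
\langle\bb_k,J\bd_{\cd'}\rangle+\pi_{\cd,\ct}(\bz)-\pi_{\cd,\ct}(\bz')\ge\frac{\widehat\gamma}{\|J\|}\|J\bd_{\cd'}\|-\widehat L\|GJ\bd_{\cd'}\| .
\]
By \eqref{lift}, replacing $J\bd_{\cd'}$ with $\bd$ changes both sides by $O(\|G\bd\|)$. This gives \eqref{offset}.

From now on $(G,B)$ is fixed so that Lemma \ref{lem:fiber} and Step 1, for all $\cd$ and $\ct$, apply.

\emph{Step 2: a neighborhood of one fiber.} We show that for each unit vector $\bv\in\R^r$ there are $\tau>0$ and an offset for $(\{\bz\in S\mid\|G\bz-\bv\|\le2\tau\},S)$. If the fiber over $\bv$ is empty, the first set is empty for small $\tau$, by compactness. Otherwise take $\bz^i,\cd_i,p_i,\ct_i$ from Lemma \ref{lem:fiber}. Let $U_i$ be the ball of radius $\eta$ about $\bz^i$. For small $\eta$ these balls are at positive distance from one another, and $X\cap U_i\subset X_{\cd_i}$. Define
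\[
\pi(\bz)=p_i+\pi_{\cd_i,\ct_i}(\bz)-\pi_{\cd_i,\ct_i}(\bz^i)\qquad(\bz\in U_i),
\]
and extend $\pi$ to a Lipschitz function on $\R^m$. By \eqref{win}, we can take $\eta$ so small that the left side of \eqref{offset} exceeds a positive constant whenever $\bz\in U_i$, $\bz'\in U_l$, $l\ne i$ and $k\in\ct_i$. By compactness there is $\tau>0$ such that every $\bz\in S$ with $\|G\bz-\bv\|\le3\tau$ lies in some $U_i$.

Let $\bz\in S\cap U_i$ satisfy $\|G\bz-\bv\|\le2\tau$, and give it the color $k\in\ct_i$ from Step 1. Let $\bz'\in S$. If $\bz'\in U_i$, then \eqref{offset} holds by Step 1. If $\bz'$ lies in another ball, it holds for small $\gamma$, since $S$ is bounded. If $\bz'$ lies in no ball, then $\|G(\bz-\bz')\|\ge\tau$, and it holds for large $L$. All constants are independent of $\bz$ and $\bz'$.

\emph{Step 3: gluing.} Choose finitely many $\bv_\alpha,\tau_\alpha,\pi_\alpha$ from Step 2 such that the open balls of radius $\tau_\alpha$ about $\bv_\alpha$ cover the unit sphere. Take common constants $\gamma,L$, and put
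\[
\pi(\bz)=\min_\alpha\big\{\pi_\alpha(\bz)+\Lambda(\|G\bz-\bv_\alpha\|-\tau_\alpha)_+\big\}.
\]
For each $\bz\in S$ the second term vanishes for some $\alpha$, and all $\pi_\alpha$ are bounded on $S$. So if $\Lambda$ is large, any index $\alpha$ attaining the minimum at $\bz\in S$ satisfies $\|G\bz-\bv_\alpha\|\le2\tau_\alpha$. For this index and all $\bz'$,
\[
\pi(\bz)-\pi(\bz')\ge\pi_\alpha(\bz)-\pi_\alpha(\bz')-\Lambda\|G(\bz-\bz')\| .
\]
The color that $\bz$ has for $\pi_\alpha$ therefore works for $\pi$, with $L+\Lambda$ in place of $L$. Thus $\pi$ is an offset for $(S,S)$.

\emph{Step 4: scaling.} Keep the values of $\pi$ on $S$, and redefine it on $X$ by $\pi(t\bx)=t\pi(\bx)$ for $\bx\in S$ and $t\ge0$. Let $\bz=t\bx$ and $\bz'=t'\bx'$ with $\bx,\bx'\in S$, and put $\bz''=t\bx'$. By homogeneity, \eqref{offset} with the color of $\bx$, as well as the Lipschitz bound for $\pi$, hold for the pair $(\bz,\bz'')$. Since $|t-t'|\le\|G(\bz-\bz')\|$, both $\|\bz''-\bz'\|$ and $|\pi(\bz'')-\pi(\bz')|$ are $O(\|G(\bz-\bz')\|)$. Hence $\pi$ is Lipschitz on $X$, and \eqref{offset} holds for $(\bz,\bz')$ with a larger $L$. A Lipschitz extension to $\R^m$ is the required offset.
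\end{proof}

We can now prove the main result of this subsection. Its lower bound is an argument of van Kampen--Flores type \cite{M03}. It uses the Borsuk--Ulam theorem: a continuous map from the unit sphere of $\R^{d+1}$ to $\R^d$ takes the same value at two antipodal points.

\begin{theorem}\label{thm:decode}
For almost every $G\in\R^{r\times m}$ there are $K=\max\{1,2s+1-r\}$ Lipschitz maps $\Delta_k:\R^r\to\R^m$ such that
\begin{equation}\label{decode}
\bz\in\{\Delta_1(G\bz),\dots,\Delta_K(G\bz)\}\qquad\mbox{whenever }\|\bz\|_0\le s .
\end{equation}
If $m\ge2s$, then no matrix $G\in\R^{r\times m}$ admits a shorter list of continuous maps with this property.
\end{theorem}
\begin{proof}
For almost every $G$, Lemma \ref{lem:offset} applies with some $B$. Let $Y_k$ be the set of $\bz\in X$ that satisfy \eqref{offset} with color $k$ and $Y'=X$. These sets cover $X$. For $\bz,\bz'\in Y_k$, adding the inequalities for $(\bz,\bz')$ and $(\bz',\bz)$ gives $\gamma\|\bz-\bz'\|\le L\|G(\bz-\bz')\|$. So $G$ has a Lipschitz inverse on $G(Y_k)$, and we let $\Delta_k$ be a Lipschitz extension of it.

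For the lower bound we may assume $s\ge1$. Suppose that $K'$ continuous maps suffice, and put $\phi_k(\bz)=\|\bz-\Delta_k(G\bz)\|$. Consider the continuous map
\[
\Psi(\bz)=\big(G\bz,\ \phi_2(\bz)-\phi_1(\bz),\ \dots,\ \phi_{K'}(\bz)-\phi_1(\bz)\big)\in\R^{r+K'-1}.
\]
It is injective on $X$. Indeed, the differences determine the indices $k$ for which $\phi_k(\bz)$ is least, and for these indices $\bz=\Delta_k(G\bz)$.

On the plane $E=\{\bx\in\R^3\mid x_1+x_2+x_3=0\}$, put $\psi_i(\bx)=(x_i-\max_{l\ne i}x_l)_+$ and $\vartheta=(\psi_1-\psi_2,\psi_3)$. At most one $\psi_i$ is nonzero. So $\vartheta(\bx)$ has at most one nonzero entry, and it determines which entry of $\bx$, if any, is strictly largest. For $\bx\ne\bo$, at least one of $\pm\bx$ has a strictly largest entry, and they cannot have it in the same position. Hence $\vartheta(\bx)\ne\vartheta(-\bx)$. Applying $\vartheta$ to each factor and appending $m-2s$ zeros maps the unit sphere of $E^s\cong\R^{2s}$ continuously into $X$, and no antipodal points are identified. The same is true after composing with $\Psi$. The Borsuk--Ulam theorem gives $r+K'-1\ge2s$.
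\end{proof}

\subsection{The number of branches for generic $W$}
A matrix $W$ of rank $r$ is \emph{in general position} if any $r$ of its rows are independent. Its flats are then $[m]$ and the sets with at most $r-1$ elements. For the latter, $M_\cc(\bg)$ has at most one point. So a normalized family is complete exactly when
\begin{equation}\label{gp}
\bz\in\{\zeta_1(W^\top\bz),\dots,\zeta_K(W^\top\bz)\}\qquad\mbox{whenever }\|\bz\|_0\le r-1 .
\end{equation}

\begin{theorem}\label{thm:generic}
Let $W$ have rank $r\ge2$ and be in general position.
\begin{itemize}
\item[\rm(i)] If $m=r+1$, then $\kappa_0(W)=\lceil r/2\rceil$.
\item[\rm(ii)] If $m\ge r+2$, then $\kappa_0(W)\ge r-1$. For almost every $G\in\R^{r\times m}$, every $W$ with $\Range(W)=\Range(G^\top)$ satisfies $\kappa_0(W)=r-1$.
\item[\rm(iii)] $\kappa_1(W)\ge\frac1r\binom m{r-1}$.
\end{itemize}
The equalities in {\rm(i)} and {\rm(ii)} are attained by Lipschitz families, to which Theorem \ref{thm:penalty} applies.
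\end{theorem}
\begin{proof}
By Lemma \ref{lem:reduce}, for each $\bg$ the number of solutions of $W^\top\bz=\bg$ with $\|\bz\|_0\le r-1$ is a lower bound for $\kappa_0(W)$.

(i) The kernel of $W^\top$ is spanned by a vector $\bn$ with no zero entry. Let $\bar\bz=(W^\top)^\dagger\bg$, and let $\tau_1(\bg)\le\dots\le\tau_m(\bg)$ be the ratios $\bar z_i/n_i$ in increasing order. The maps
\begin{equation}\label{order}
\zeta_k(\bg)=(W^\top)^\dagger\bg-\tau_{2k}(\bg)\,\bn,\qquad k=1,\dots,\lfloor m/2\rfloor,
\end{equation}
are Lipschitz and normalized. A solution $\bar\bz-t\bn$ has at most $r-1$ nonzero entries exactly when $t$ equals at least two of the ratios. Then $t$ occupies two consecutive positions in the sorted list, one of which is even. This proves \eqref{gp}. Conversely, for $t=1,\dots,\lfloor m/2\rfloor$ the vectors with entries $(\lceil i/2\rceil-t)n_i$ are distinct, have two zeros each, and have the same image under $W^\top$. Hence $\kappa_0(W)=\lfloor m/2\rfloor=\lceil r/2\rceil$.

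(ii) For the lower bound we use only vectors supported in $[r+2]$. The kernel vectors of $W^\top$ of this kind form a plane, and we write their entries as $\langle\bn_i,\bx\rangle$ with $\bx\in\R^2$. By general position, a nonzero one has at most one zero among these $r+2$ entries. So $\bn_1,\dots,\bn_{r+2}\in\R^2$ are pairwise independent. For any $\bar\bz\in\R^{r+2}$, the vectors with entries $\bar z_i+\langle\bn_i,\bx\rangle$ have a common image under $W^\top$. Such a vector has at most $r-1$ nonzero entries exactly when $\bx$ lies on at least three of the lines
\[
\ell_i=\{\bx\mid\bar z_i+\langle\bn_i,\bx\rangle=0\}.
\]
No two of these lines are parallel, and $\ell_i$ can be translated freely by choosing $\bar z_i$. Let $\ell_1,\ell_2,\ell_3$ form a triangle. Once $\ell_1,\dots,\ell_i$ are placed, the dual Sylvester--Gallai theorem gives a point on exactly two of them. This point is not at infinity, and we let $\ell_{i+1}$ pass through it. Each of the $r-1$ steps creates a new point on at least three lines. Hence $\kappa_0(W)\ge r-1$.

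For the upper bound apply Theorem \ref{thm:decode} with $s=r-1$, so that $K=r-1$. If $\Range(W)=\Range(G^\top)$, then $W^\top=UG$ with $U$ of full column rank. The maps $\zeta_k(\bg)=\Delta_k(U^\dagger\bg)$ satisfy \eqref{gp}, and they still do after the normalization \eqref{normalize}.

(iii) Take a complete family of linear maps and a set $\cc$ with $r-1$ elements. By Lemma \ref{lem:reduce}, some member $R$ satisfies $R\bw_i\in M_\cc(\bw_i)=\{\be_i\}$ for all $i\in\cc$, where $\be_i$ is the $i$th coordinate vector. The rows with $R\bw_i=\be_i$ are independent, so there are at most $r$ of them. Each member therefore serves at most $r$ of the $\binom m{r-1}$ sets $\cc$.
\end{proof}

\section{Examples}\label{sec:4}
In this section we evaluate or bound $\kappa_0$ for the transforms tested in \cite{RX26} and for the image gradient. The Gaussian matrix and the non-periodic difference matrices of \cite[Examples 4.1, 4.3 and 4.4]{RX26} have full row rank, so $\kappa_0=\kappa_1=1$ for them.

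\subsection{Random transforms}
\begin{example}
In \cite[Example 4.2]{RX26}, $W$ is the truncation to rank $600$ of a Gaussian $800\times1000$ matrix. By rotation invariance its range is uniformly distributed among the $600$-dimensional subspaces of $\R^{800}$, as is $\Range(G^\top)$ for Gaussian $G$. Theorem \ref{thm:generic} gives, almost surely,
\[
\kappa_0(W)=599,\qquad\kappa_1(W)\ge\frac1{600}\binom{800}{599}>10^{191}.
\]
Ren and Xiao observed in this example that the iteration based on \eqref{ls} ends at a point that is not a KKT point. Our result shows that no continuous replacement of \eqref{ls} is exact for this matrix.
\end{example}

\subsection{Difference operators}
\begin{example}[Periodic differences]
Let $W$ be the circulant matrix of order $m\ge3$ with first row $(1,-1,0,\dots,0)$, as in \cite[Example 4.5]{RX26}. It has rank $m-1$ and is in general position, with $\bn=(1,\dots,1)^\top$. Hence $\kappa_0(W)=\lfloor m/2\rfloor$. By \eqref{order}, an optimal family is obtained by subtracting from the least-squares multiplier its second smallest entry, its fourth smallest entry, and so on. For $m=3$ there is a single formula, which subtracts the median.
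\end{example}

\begin{example}[Image gradients]
Let $W\bu$ list the differences of $\bu$ along the edges of a simple graph. The circuits of $W$ are the cycles of the graph. So a continuous exact rule exists if and only if every cycle is a triangle, and a differentiable one exists if and only if the graph is a forest.

Now take a rectangular grid with even side lengths and $N$ pixels, and let $\bg$ be the checkerboard pattern with entries $\pm1$. Let $\cc$ be a perfect matching of the grid. The space $V_\cc$ consists of the vectors that sum to zero on each matched pair. It contains $\bg$ and no row outside $\cc$. Thus $\cc$ is a flat, and $M_\cc(\bg)$ is a single vector with support $\cc$. By Lemma \ref{lem:reduce}, $\kappa_0(W)$ is at least the number of perfect matchings. The grid splits into $N/4$ squares of four pixels, each with two matchings, and $m\le2N$. Therefore
\[
2^{N/4}\le\kappa_0(W)\le\kappa_1(W)\le4^N .
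\]
A generic matrix of the same size and rank needs fewer than $N$ continuous branches.
\end{example}

\section{Concluding Remarks}\label{sec:5}
We have shown that an exact multiplier for the composite $\ell_0$-$\ell_2$ model must be discontinuous precisely when $W$ has a circuit with at least four elements. We have also computed the least number of continuous branches for generic transforms and periodic differences, and shown that it grows exponentially for image gradients. The rules \eqref{l1} and \eqref{order} are explicit. The $r-1$ branches for generic $W$ come from an existence proof, which bounds neither their Lipschitz constants nor the cost of evaluating them. We do not know a formula for $\kappa_0(W)$ valid for every $W$, or whether the equality $\kappa_0(W)=r-1$ holds for generic $W$ with branches that are cheap to evaluate.

\end{document}
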